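# Information Loss and Optimal Source Geometry in Flow Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

For any permutation-invariant source, a position-wise argmax turns a continuous flow with one-hot targets into a discrete flow with uniform source. We ask whether the source can be chosen so that this projection loses no information. It cannot once the vocabulary has $V\ge3$ tokens, and we determine the smallest possible loss for large $V$. For every source and every data distribution, the continuous state carries at least as much information as a *masked* state with the same coefficient, up to $(\pi^2/6+o(1))/\log V$ nats per token. For uniform data, the least time-averaged gap between the optimal discrete and continuous cross-entropy losses is
$$\frac12-\frac{\pi^2}{12\log V}+O\!\left(\frac{\log\log V}{\log^2V}\right)$$
nats per token, and an explicit i.i.d. source achieves this expansion. Gaussian, bounded-uniform and negative-exponential sources lose asymptotically $\frac12\log V$, $\frac34$ and $\frac12$ nats.

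## 1 Introduction

Continuous and discrete generative models of sequences are linked by the argmax map. Sahoo et al. (2025) established this link for Gaussian diffusion. Haxholli (2026) extended it to convex-interpolant flows with arbitrary permutation-invariant sources, and showed that the source enters the discrete flow only through a scalar coefficient $k_t$.

A change of time can make the coefficients of any two sources agree, so each discrete flow has many continuous flows above it. These flows differ in how much the argmax discards. This suggests a design question: **which source makes the duality tightest, and can any source make it lossless?** A lossless source would give the continuous and discrete models the same optimal denoiser.

Our main result shows that no source comes close in general. The dual flow has a uniform source, so its state does not mark which tokens are already correct. The continuous state, whatever the source, has almost as much information as if these marks were supplied. The discrete model must therefore pay for its uncertainty about them. The result covers every sequence length and data distribution, and the source coordinates may be dependent and need not have a density.

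We also show that the error term is sharp, including its constant $\pi^2/6$. The extremal source is a negative exponential with a thin tail shaped like the Planck function $1/(V^x-1)$. Finally, we compute the loss for the three source families of Haxholli (2026). It separates them in a way that no shift, rescaling or time change can remove.

Section 2 fixes notation and reviews earlier work. Section 3 states the lower bound, the optimal source and the source comparisons. Proofs and derivations are in the appendices.

## 2 Background and Notation

Logarithms are natural, $H$ is entropy, $I$ is mutual information, and $h$ is the binary entropy function. Implied constants are absolute unless indicated.

### 2.1 Continuous flows and their discrete duals

A *source* is a coordinate-permutation-invariant law $\mu$ on $\mathbb R^V$ such that, for $\xi\sim\mu$, each difference $\xi_a-\xi_b$ with $a\ne b$ is atomless. Draw $X_1\sim q$ on $[V]^L$ and, independently, i.i.d. blocks $Z_0^1,\dots,Z_0^L\sim\mu$. For a continuous nondecreasing schedule $\tilde k_t$ from $0$ to $1$, set
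$$Z_t^i=(1-\tilde k_t)Z_0^i+\tilde k_t\,e_{X_1^i},\qquad X_t^i=\arg\max Z_t^i,\qquad c_t=\frac{\tilde k_t}{1-\tilde k_t},$$
where $e_b$ is the one-hot vector of token $b$.

By Haxholli (2026, Theorem 3.4 and Remark 3.5), the positions of $X_t$ are independent given $X_1$, and
$$\mathbb P(X_t^i=a\mid X_1)=k_t\mathbf 1\{a=X_1^i\}+\frac{1-k_t}{V},\qquad k_t=\mathbb P(\xi_1-\xi_2\le c_t\mid\arg\max\xi=1).\tag{1}$$
The coefficient $k_t$ is continuous and nondecreasing from $0$ to $1$. The argmax is correct with probability $\rho_t=k_t+(1-k_t)/V$.

We consider times with $0<c_t<\infty$. After division by $1-\tilde k_t$, one position has the form
$$Y=\xi+c\,e_X,\qquad A=\arg\max Y,\tag{2}$$
with $\xi$ independent of $X$. We drop the subscript $t$ when using (2).

### 2.2 Masked flows

The masked state $M_t$ keeps each token of $X_1$ independently with probability $k_t$ and replaces the others by a mask symbol. This is the convex-interpolant path with a mask source (Gat et al., 2024), run with the same coefficient as (1).

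### 2.3 Cross-entropy losses and the duality gap

Both models are trained by token-wise cross-entropy, whose minimum is a conditional entropy. Define the *duality gap* and its time average by
$$\Delta_t=\frac1L\sum_{i=1}^L\Big[H(X_1^i\mid X_t)-H(X_1^i\mid Z_t)\Big],\qquad \bar\Delta=\int_0^1\Delta_t\,dk_t .$$
Averaging against $dk_t$ is the decoding-error time parameterization of Lee et al. (2026). It makes $\bar\Delta$ independent of the schedule and of the location and scale of the source.

A superscript $\mathrm u$ indicates that $q$ is uniform. In that case $\Delta_t^{\mathrm u}=H(X\mid A)-H(X\mid Y)$, where
$$H(X\mid A)=h(\rho)+(1-\rho)\log(V-1)=h(k)+(1-k)\log V+O\!\left(\tfrac{\log V}{V}\right).\tag{3}$$

### 2.4 Earlier comparisons

Data processing gives $\Delta_t\ge0$. For uniform data this is Fano's inequality, which is tight among general channels (Cover and Thomas, 2006). We know of no stronger bound that holds for all sources.

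For Gaussian noise, Pynadath et al. (2025) point out that the argmax loses information, and show that the clean token keeps a high rank even when the argmax is wrong. Our Gaussian calculation is an entropy version of that observation. Chen et al. (2026) project a Gaussian process to a masked one, using a projection that has access to the clean token.

On the discrete side, Casado Noguerales et al. (2026) compare information decay under masked and uniform noise. Liu et al. (2025) split denoising into locating corrupted tokens and filling them in, and Amin et al. (2025) attribute the success of masking to knowledge of the corruption schedule. Theorem 3.4(ii) uses the same split.

### 2.5 Notation summary

| Symbol | Meaning |
|---|---|
| $Z_t,\ X_t,\ M_t$ | continuous state, its argmax, masked state |
| $k_t,\ \rho_t$ | induced coefficient, accuracy of the argmax |
| $W_t^i$ | correctness flag $\mathbf 1\{X_t^i=X_1^i\}$ |
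| $R,\ \sigma$ | rank of $Y_X$ in $Y$ (largest first), and $\mathbb P(R=2)$ |
| $\Lambda,\ r_V$ | $\log V$ and $(\log\Lambda)/\Lambda^2$ |
| $\psi(s)$ | $-\log(1-e^{-s})$, with $\int_0^\infty\psi=\sum_{j\ge1}j^{-2}=\pi^2/6$ |

## 3 Information Loss

We first prove bounds that hold for all sources, and then evaluate particular ones. Unless stated otherwise, $V\ge3$. Proofs are in Appendix A.

### 3.1 The gap between a continuous flow and its dual

Exact equality of the two denoisers already fails with three tokens.

**Proposition 3.1 (No lossless source).** *If $q$ has full support, then $\Delta_t>0$ for every source and every time with $0<k_t<1$.*

To quantify the gap, we need a way to recognize a correct argmax that works for every source. Let $y_{(1)}>y_{(2)}$ be the two largest coordinates of $y\in\mathbb R^V$. Classify the coordinates by where a further boost of $c$ would put them:
$$\begin{aligned}N(y)&=\#\{b:\ y_b+c>y_{(1)}\},\\ S(y)&=\#\{b:\ y_{(2)}<y_b+c\le y_{(1)}\},\\ B(y)&=\#\{b:\ y_b+c\le y_{(2)}\}.\end{aligned}$$
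Define
$$\theta(y)=\frac{S(y)+1}{B(y)+1}.$$
This statistic measures the winning margin on a scale supplied by the vector itself. The next lemma says that it is rarely small when the argmax is right. When the argmax is wrong, it is usually small unless the clean token is often the runner-up.

**Lemma 3.2 (Counting the margin).** *In (2), the pair $(R,\theta(Y))$ is independent of $X$. For every nonincreasing $g:(0,\infty)\to[0,\infty)$,*
$$\mathbb E\big[g(\theta(Y))\mathbf 1_{R=1}\big]\le\Big(1-\rho+\frac1V\Big)\int_0^\infty g,\qquad \mathbb E\big[\theta(Y)\mathbf 1_{R\ge3}\big]\le\sigma+\frac2V.\tag{4}$$

A source can thus hide whether the argmax is right only by making the runner-up informative. Balancing these two effects gives the following bound.

**Lemma 3.3 (One position).** *Let $X$ in (2) have any law $p$. Let $T\ge1$ and $0<\epsilon\le\frac12$ satisfy $\lambda:=\log(\epsilon V/T)>0$, and let $m=\#\{b:p_b>T/V\}$. Then*
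$$H(X\mid Y)\le(1-\rho)H(X)+\Big(1-\rho+\frac1V\Big)\frac{\pi^2}{6\lambda}+\frac{2\lambda}{V}+\log\frac1{1-\epsilon}+\frac{2m}{V-1}\log\frac2\epsilon .$$

Since $p$ is arbitrary, the lemma can be applied conditionally on the other positions. This yields the main result.

**Theorem 3.4 (Information lost by every source).** *There are absolute constants $C$ and $V_0$ with the following property. For $V\ge V_0$, put*
$$\eta_V(k)=\frac{\pi^2(1-k)}{6\log V}+C\,\frac{\log\log V}{\log^2V}.$$
*Then the following hold for every source, length $L$, target $q$ and time $t$.*

*(i) The continuous state has at least the information of the masked state, up to $\eta_V$ per token:*
$$I(X_1;Z_t)\ge I(X_1;M_t)-L\,\eta_V(k_t).$$

*(ii) The duality gap is at least the discrete model's uncertainty about which tokens are correct, up to the same error:*
$$\Delta_t\ge\frac1L\sum_{i=1}^LH(W_t^i\mid X_t)-\eta_V(k_t).$$

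*(iii) For the uniform target, $\Delta_t^{\mathrm u}\ge h(k_t)-\eta_V(k_t)$.*

For additive noise on one-hot vectors, the term $h(\rho)$ in Fano's inequality can therefore be replaced by one that vanishes as $V\to\infty$.

Lemma 3.2 also has an operational consequence. Any source whose gap is $o(\log V)$ has a second, approximately masked dual, which can be read from $Z_t$ without knowing the clean token.

**Corollary 3.5 (A masked projection).** *For every source and time there is a map $\Psi:\mathbb R^V\to[V]\cup\{\mathrm{mask}\}$, independent of $q$, with the following property. For every $q$, there is a sequence $M$ that keeps each token of $X_1$ independently with probability $\rho_t$ and masks the rest, such that*
$$\mathbb P\big(\Psi(Z_t^i)\ne M^i\big)\le3\sqrt{\frac{\Delta_t^{\mathrm u}+3}{\log V}}\qquad\text{for every }i.$$

**Remark 3.6 (Two tokens).** Proposition 3.1 fails for $V=2$. Fix $c>0$ and $\kappa>1$. Let $\xi=(D/2,-D/2)$, where $D$ has density proportional to $\kappa^{-\lfloor(|x|+c)/(2c)\rfloor}$, a staircase density of Geng and Viswanath (2016). The likelihood ratio of the two tokens is $\kappa^{\operatorname{sign}(Y_1-Y_2)}$, so the argmax is sufficient when $c_t=c$.

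**Remark 3.7 (A finite vocabulary).** Take $V=50{,}257$ and uniform $p$ in Lemma 3.3, with $T=1$ and $\epsilon=1/50$, so that $m=0$. The error terms average to less than $0.1395$ over $k\in[0,1]$. With the exact expression in (3), this gives $\bar\Delta^{\mathrm u}>0.36$ for every source.

### 3.2 An optimal source

Define the *Planck source* to have i.i.d. coordinates with density
$$f(x)=\begin{cases}(1-\alpha)e^x,&x\le0,\\[2pt] n(x)/V,&x>0,\end{cases}\qquad n(x)=\frac1{e^{1/\Lambda}V^x-1},\qquad\alpha=\frac1V\int_0^\infty n.\tag{5}$$

The rare positive coordinates are decoys that imitate a boosted token. To first order, decoys of intensity $n$ at height $x$ add $(1+n)\log(1+n)-n\log n$ to the uncertainty. They also push the clean token into second place, at a cost of $xn\log V$. The difference is largest at $n=1/(V^x-1)$, which motivates (5). The factor $e^{1/\Lambda}$ makes the profile integrable.

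**Theorem 3.8 (The optimal gap).** *For the Planck source, as $V\to\infty$ and uniformly in $t$,*
$$\Delta_t^{\mathrm u}=h(k_t)-\frac{\pi^2(1-k_t)}{6\log V}+O\!\left(r_V+\frac{V^{-k_t/2}}{\log V}\right).$$
*Consequently,*
$$\inf_\mu\bar\Delta^{\mathrm u}=\frac12-\frac{\pi^2}{12\log V}+O\!\left(\frac{\log\log V}{\log^2V}\right),$$
*whether the infimum is over all sources or only over i.i.d. sources.*

By (3), the constant $\pi^2/6$ is optimal in all three parts of Theorem 3.4, at every fixed $k\in(0,1)$. One source per vocabulary size serves all these values of $k$ at once.

### 3.3 Source-dependent gaps

We now evaluate the three families of Haxholli (2026). The derivations are in Appendix B.

**Gaussian source.** For each $\delta>0$, uniformly over times with $k_t\ge\delta$,
$$\Delta_t^{\mathrm u}=(1-k_t)\log V+O_\delta\big(\sqrt{\log V}\big).$$
By (3), this is the largest possible gap to leading order. Almost all of the discrete loss is created by the projection.

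**Bounded uniform source.** For any location and width of the support,
$$\Delta_t^{\mathrm u}=h(k_t)+(1-k_t)\log\frac1{1-k_t}+O(\Lambda/V).$$
The second term appears because low coordinates rule out candidate tokens.

**Centered negative-exponential source.** For any rate, memorylessness gives $I(X_1;Z_t)=I(X_1;M_t)$ for every $q$. In particular,
$$\Delta_t^{\mathrm u}=h(k_t)+O(\Lambda/V).$$
The information discarded by the argmax is $I(X_1;Z_t)-I(X_1;X_t)$, and the second term depends on the source only through $k_t$. Theorem 3.4(i) therefore shows that, *for every target*, this source minimizes the discarded information at a given coefficient, up to $\eta_V$ per token.

Integrating over $k_t$ gives the following comparison.

| Source | $\bar\Delta^{\mathrm u}$ (nats per token) |
|---|---|
| Gaussian | $(\frac12+o(1))\log V$ |
| Bounded uniform | $\frac34+O(\Lambda/V)$ |
| Centered negative exponential | $\frac12+O(\Lambda/V)$ |
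| Planck, and the infimum over all sources | $\frac12-\frac{\pi^2}{12\log V}+O(r_V)$ |

## 4 Conclusion

Source design can reduce the information lost in flow duality from order $\log V$ per token to a constant, but cannot remove it. Although the argmax dual is a uniform flow, every continuous flow above it has essentially as much information as the corresponding masked flow, or more. The negative-exponential source is nearly extremal for all targets, and the Planck source gives the sharp second-order term.

These results concern independent endpoints, deterministic one-hot targets and optimal denoisers. They do not say that a smaller gap gives better samples from a trained network. The exact minimum at a fixed vocabulary size remains open.

## Appendix A: Information Loss Proofs

Almost surely, neither $\xi$ nor any $\xi+ce_b$ has tied coordinates. We repeatedly use one observation. If $U$ consists of noisy observations of positions other than $i$, then conditionally on $U$, position $i$ still has the form (2). Only the law of $X$ changes.

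### A.1 Proof of Proposition 3.1

Suppose $\Delta_t=0$. Fix a position $i$ and condition on any value of $U=(X_t^j)_{j\ne i}$. Since $k<1$, this value has positive probability and $X$ has full conditional support. The vanishing gap forces $X$ and $Y$ to be conditionally independent given $A$. Hence the law of $Y$ given $A=a$ and $X=b$ does not depend on $b$.

Let $P_b$ be the law of $\xi+ce_b$. By (1), these laws are equivalent, and
$$\frac{dP_b}{dP_d}(y)=\kappa^{\mathbf 1\{\arg\max y=b\}-\mathbf 1\{\arg\max y=d\}},\qquad\kappa=\frac{V\rho}{1-k}>1.$$

Let $P_{ab}=P_{ba}$ be the law of $\xi+ce_a+ce_b$, and write $w_j=\arg\max(y-ce_j)$. Translating the last identity by $ce_1$, $ce_3$ and $ce_2$ gives
$$\frac{dP_{12}}{dP_{13}}=\kappa^{\mathbf 1\{w_1=2\}-\mathbf 1\{w_1=3\}},\quad \frac{dP_{13}}{dP_{23}}=\kappa^{\mathbf 1\{w_3=1\}-\mathbf 1\{w_3=2\}},\quad \frac{dP_{23}}{dP_{12}}=\kappa^{\mathbf 1\{w_2=3\}-\mathbf 1\{w_2=1\}}.$$
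By the chain rule, the product of these three densities equals $1$, $P_{12}$-almost surely.

The event $\{\arg\max\xi=1,\ \arg\max(\xi+ce_2)=2\}$ has probability $k/V>0$. On this event, the point $y=\xi+ce_1+ce_2$ has $w_1=2$ and $w_2=w_3=1$. The product there is $\kappa\cdot\kappa\cdot\kappa^{-1}\ne1$, a contradiction. $\square$

### A.2 Proof of Lemma 3.2

The function $\theta$ is symmetric and $\xi$ is exchangeable. Hence the law of $(R,\theta(Y))$ given $X=b$ does not depend on $b$. This proves independence, and it allows us to take $X$ uniform.

Condition on $\xi$, and write $N,S,B$ for $N(\xi),S(\xi),B(\xi)$. The tokens counted by $N$, $S$ and $B$ are exactly the values of $X$ that give $R=1$, $R=2$ and $R\ge3$, respectively. In particular, $\mathbb EN=V\rho$ and $\mathbb ES=V\sigma$.

*The case $R\ge3$.* The vectors $Y$ and $\xi$ have the same two largest values and differ in one coordinate. Thus $S(Y)\le S+1$ and $B(Y)\ge B-1$, so $\theta(Y)\le(S+2)/B$. This case has conditional probability $B/V$, and therefore
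$$\mathbb E[\theta(Y)\mathbf 1_{R\ge3}\mid\xi]\le\frac{S+2}{V}.$$

*The case $R=1$.* List the $N$ winning tokens in increasing order of $\xi_b$, and suppose that $X$ is the $j$-th. We have $Y_{(1)}=\xi_X+c$ and $Y_{(2)}\le\xi_{(1)}$. Every token $b$ in the list satisfies
$$Y_b+c\ge\xi_b+c>\xi_{(1)}\ge Y_{(2)},$$
so $B(Y)\le V-N$. The first $j-1$ tokens also satisfy $Y_b+c=\xi_b+c<Y_{(1)}$, so $S(Y)\ge j-1$. Hence $\theta(Y)\ge j/(V-N+1)$. Since $g$ is nonincreasing,
$$\mathbb E[g(\theta(Y))\mathbf 1_{R=1}\mid\xi]\le\frac1V\sum_{j=1}^Ng\Big(\frac j{V-N+1}\Big)\le\frac{V-N+1}{V}\int_0^\infty g.$$

Averaging both estimates over $\xi$ gives (4). $\square$

### A.3 Proof of Lemma 3.3

Call a token $b$ *frequent* if $p_b>T/V$, and *rare* otherwise. Let $\gamma=\mathbb P(X\text{ is rare})$. Then
$$H(X)\ge\gamma\log(V/T)=\gamma\lambda+\gamma\log(1/\epsilon).\tag{6}$$

We construct a predictor $Q(\cdot\mid y)$ and use $H(X\mid Y)\le\mathbb E[-\log Q(X\mid Y)]$. Let $a_1$ and $a_2$ be the indices of the largest and second largest coordinates of $y$. If both are rare, set
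$$Q=\epsilon\,\delta_{a_2}+(1-\epsilon)\Big[\big(1-e^{-\gamma\lambda\theta(y)}\big)\delta_{a_1}+e^{-\gamma\lambda\theta(y)}p\Big].$$
Otherwise let $a$ be the first frequent token in $(a_1,a_2)$, let $a'$ be the other token of the pair, and set
$$Q=(1-\epsilon)\delta_a+\tfrac\epsilon2\,\delta_{a'}+\tfrac\epsilon2\,p.$$

Let $F$ be the event that one of $a_1,a_2$ is frequent and different from $X$. Given $X$, exchangeability puts each other token in the top two with probability at most $2/(V-1)$. Thus $\mathbb P(F)\le2m/(V-1)$.

Write $\theta=\theta(Y)$. The following cases are exhaustive.

| Case | Lower bound on $Q(X\mid Y)$ |
|---|---|
| $F$, $R\le2$ | $\epsilon/2$ |
| $F$, $R\ge3$ | $\epsilon p_X/2$ |
| $F^c$, $R\ge3$ | $(1-\epsilon)e^{-\gamma\lambda\theta}p_X$ |
| $F^c$, $R\le2$, $X$ frequent | $1-\epsilon$ |
| $F^c$, $R=2$, $X$ rare | $\epsilon$ |
| $F^c$, $R=1$, $X$ rare | $(1-\epsilon)(1-e^{-\gamma\lambda\theta})$ |

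In every case,
$$\begin{aligned}-\log Q(X\mid Y)\le{}&\log\frac1{1-\epsilon}+\mathbf 1_F\log\frac2\epsilon+\mathbf 1_{R\ge3}\Big(\log\frac1{p_X}+\gamma\lambda\theta\Big)\\&+\mathbf 1_{X\text{ rare}}\Big(\mathbf 1_{R=2}\log\frac1\epsilon+\mathbf 1_{R=1}\,\psi(\gamma\lambda\theta)\Big).\end{aligned}$$
The second line vanishes almost surely if $\gamma=0$. Otherwise apply Lemma 3.2 with $g(s)=\psi(\gamma\lambda s)$, whose integral is $\pi^2/(6\gamma\lambda)$. Since $X$ is independent of $(R,\theta)$, we obtain
$$\begin{aligned}H(X\mid Y)\le{}&\log\frac1{1-\epsilon}+\frac{2m}{V-1}\log\frac2\epsilon+(1-\rho-\sigma)H(X)+\gamma\lambda\Big(\sigma+\frac2V\Big)\\&+\gamma\sigma\log\frac1\epsilon+\Big(1-\rho+\frac1V\Big)\frac{\pi^2}{6\lambda}.\end{aligned}$$
By (6), the total coefficient of $\sigma$ is nonpositive. Dropping it and using $\gamma\le1$ proves the lemma. $\square$

### A.4 Proof of Theorem 3.4

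Take $T=\Lambda^2$ and $\epsilon=\Lambda^{-2}$ in Lemma 3.3. Then $m\le V/\Lambda^2$ and $\lambda=\Lambda-4\log\Lambda$, so $1/\lambda=1/\Lambda+O(r_V)$. For large $V$ and every law of $X$,
$$H(X\mid Y)\le(1-\rho)H(X)+\eta,\qquad\eta=\frac{\pi^2(1-k)}{6\Lambda}+O(r_V).\tag{7}$$

*Part (i).* We use the standard replacement argument for the "more capable" order of Körner and Marton (1977). Let
$$U=(Z_t^1,\dots,Z_t^{i-1},M_t^{i+1},\dots,M_t^L),$$
with the masking randomness independent of everything else. Apply (7) conditionally on $U$ and use $\rho\ge k$:
$$I(X_1;Z_t^i\mid U)=I(X_1^i;Z_t^i\mid U)\ge kH(X_1^i\mid U)-\eta=I(X_1;M_t^i\mid U)-\eta.$$
Adding $I(X_1;U)$ gives $I(X_1;U,Z_t^i)\ge I(X_1;U,M_t^i)-\eta$. These $L$ inequalities telescope to (i).

*Part (ii).* Let $U=(X_t^j)_{j\ne i}$, and write $X,A,W$ for $X_1^i,X_t^i,W_t^i$. Since $U$ is a function of $Z_t$, (7) gives
$$H(X\mid Z_t)\le H(X\mid Z_t^i,U)\le(1-\rho)H(X\mid U)+\eta.$$
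By (1), $W$ is independent of $(X,U)$. Given $(X,U)$ and $W=0$, the token $A$ is uniform on $[V]\setminus\{X\}$. Therefore $I(X;A\mid U,W=0)\le\log\frac V{V-1}$, and
$$\begin{aligned}H(X\mid X_t)&=H(W\mid X_t)+(1-\rho)H(X\mid A,U,W=0)\\&\ge H(W\mid X_t)+(1-\rho)H(X\mid U)-\frac1{V-1}.\end{aligned}$$
Subtract the two bounds, average over $i$, and absorb $1/(V-1)$ into $Cr_V$.

*Part (iii).* For uniform $q$, the flag $W_t^i$ is independent of $X_t$. Its entropy is $h(\rho)=h(k)+O(\Lambda/V)$, and this error is also absorbed into $Cr_V$. $\square$

### A.5 Proof of Corollary 3.5

Let $M^i=X_1^i$ if the argmax at position $i$ is correct, and let $M^i$ be the mask otherwise. By (1), $M$ has the required law.

Put $\tau=\sqrt{\sigma+2/V}$. Let $\Psi$ rescale its input to $Y$, return $A$ if $\theta(Y)>\tau$, and return the mask otherwise. Apply (4) with $g=\mathbf 1_{(0,\tau]}$, noting that $\rho\ge1/V$, and use Markov's inequality:
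$$\mathbb P(\Psi(Z_t^i)\ne M^i)\le\mathbb P(R=1,\theta\le\tau)+\sigma+\mathbb P(R\ge3,\theta>\tau)\le\tau+\sigma+\tau\le3\tau.$$

To bound $\tau$, take $X$ uniform. Since $Y$ and $R$ determine $X$,
$$H(X\mid Y)\le H(R)\le\log3+(1-\rho-\sigma)\Lambda.$$
By (3), $H(X\mid A)\ge(1-\rho)\Lambda-\log\frac32$. Hence $\sigma\Lambda\le\Delta_t^{\mathrm u}+2$. Since $2\Lambda\le V$, it follows that $\tau^2\le(\Delta_t^{\mathrm u}+3)/\Lambda$. $\square$

### A.6 Proof of Theorem 3.8

The lower bound on the gap is Theorem 3.4(iii). For the upper bound, take $X$ uniform and the source (5). Put
$$u=e^{-c},\qquad\nu=\int_0^\infty n(x)\,dx=\frac{\psi(1/\Lambda)}\Lambda=O\Big(\frac{\log\Lambda}\Lambda\Big),\qquad m_1=\int_0^\infty x\,n(x)\,dx.$$
Thus $\alpha=\nu/V$. Since $n(x)\le(e^{\Lambda x}-1)^{-1}$,
$$m_1=O(\Lambda^{-2}),\qquad\int_0^\infty(e^x-1-x)\,n(x)\,dx=O(\Lambda^{-3}).$$

The posterior weight of token $b$ is proportional to $f(Y_b-c)/f(Y_b)$. This ratio equals $u$ at every nonpositive coordinate.

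*Accuracy of the argmax.* We have $\mathbb P(Y_X\le0)=(1-\alpha)u$ and $\mathbb P(0<Y_X<x)\le u(e^x-1)+\alpha$. An error with $Y_X>0$ requires another coordinate above $Y_X$. A union bound gives
$$1-\rho\le u+\int_0^\infty n(x)\big[u(e^x-1)+\alpha\big]dx=u(1+m_1)+O(\Lambda^{-3}).\tag{8}$$
If $A=X$ and $Y_X\le0$, then all coordinates are nonpositive, and on such vectors the posterior is uniform. Hence $\rho\le1-(1-\alpha)u+1/V$. Together with (8), this yields
$$u\ge1-k-O(\Lambda^{-2}),\qquad c\ge1-u\ge k-O(1/V).\tag{9}$$

*Entropy among the nonpositive coordinates.* Let $J=\mathbf 1\{Y_X\le0\}$, so that
$$H(X\mid Y)=H(J\mid Y)+H(X\mid Y,J).$$
Given $J=1$, the number $D$ of positive coordinates is $\mathrm{Bin}(V-1,\alpha)$, and the posterior is uniform on the other $V-D$ coordinates. Concavity gives $\log(V-D)\ge\Lambda\big(1-\frac D{V-1}\big)$. Therefore
$$H(X\mid Y,J)\ge(1-\alpha)^2u\Lambda=u\Lambda-O(r_V).\tag{10}$$

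*Entropy created by a decoy.* Consider the event that $Y$ has exactly one positive coordinate, with value $x\in(0,c]$. On this event the posterior of $J$ depends only on $x$. The joint densities of $x$ with $J=0$ and with $J=1$ are, respectively,
$$d_0(x)=(1-\alpha)^Vue^x,\qquad d_1(x)=(1-\alpha)^{V-1}\frac{V-1}V\,u\,n(x).$$
With $u'=u(1-\nu-1/V)$, these satisfy $d_0\ge u'$ and $d_1\ge u'n$.

The function $\Gamma(a,b)=(a+b)\,h\big(\frac a{a+b}\big)$ is homogeneous of degree one and increasing in each argument. Thus
$$H(J\mid Y)\ge\int_0^c\Gamma(d_0,d_1)\,dx\ge u'\int_0^c\Gamma(1,n(x))\,dx.$$
Substituting $s=\Lambda x+1/\Lambda$, so that $n=1/(e^s-1)$, gives
$$\Gamma(1,n)=\log(1+n)+n\log(1+1/n)=\psi(s)+\frac s{e^s-1}.$$
The integral of the right side over $s\ge v$ is $O(e^{-v/2})$, uniformly in $v\ge0$. Replacing $u'$ by $u$ therefore costs $O(r_V)$, and extending the $x$-integral to infinity costs $O(V^{-c/2}/\Lambda)$. Moreover, since $s\ge\Lambda x$,
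$$\int_0^\infty\Gamma(1,n(x))\,dx\ge\frac1\Lambda\int_{1/\Lambda}^\infty\psi+\Lambda m_1=\frac{\pi^2}{6\Lambda}+\Lambda m_1-O(r_V).$$

*Combining the estimates.* Adding (10), we obtain
$$H(X\mid Y)\ge u(1+m_1)\Lambda+\frac{\pi^2u}{6\Lambda}-O\Big(r_V+\frac{V^{-c/2}}\Lambda\Big).$$
By (8), (9) and $|\rho-k|\le1/V$,
$$H(X\mid Y)\ge(1-k)\Lambda+\frac{\pi^2(1-k)}{6\Lambda}-O\Big(r_V+\frac{V^{-k/2}}\Lambda\Big).$$
Subtracting this from (3) proves the first claim. For the second, integrate the first claim and Theorem 3.4(iii) over $k$, using $\int_0^1h=\frac12$ and $\int_0^1V^{-k/2}dk\le2/\Lambda$. $\square$

## Appendix B: Source Gap Derivations

Shifting or rescaling a source only changes the value of $c$ that corresponds to a given $k$. We therefore normalize each family.

### B.1 Gaussian source

The maximum of $V-1$ standard Gaussians, minus $\sqrt{2\Lambda}$, tends to zero in probability. Hence $\rho\ge k\ge\delta$ implies $c\ge\sqrt{2\Lambda}-C_\delta$ for large $V$.

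The tail bound $\mathbb P(\xi_1>y)\le e^{-(y_+)^2/2}$ gives
$$\mathbb E[R\mid Y_X=y]\le1+V\,\mathbb P(\xi_1>y)\le2\exp\!\Big(\sqrt{2\Lambda}\,\big(\sqrt{2\Lambda}-y\big)_+\Big).$$
Since $Y_X\sim N(c,1)$, Jensen's inequality yields $\mathbb E\log R=O_\delta(\sqrt\Lambda)$. Predicting the rank $j$ with probability proportional to $1/j$ then gives
$$H(X\mid Y)\le H(R)\le\mathbb E\log R+\log(1+\Lambda)=O_\delta(\sqrt\Lambda).$$

The formula for $\Delta_t^{\mathrm u}$ follows from (3). Times with $k_t<\delta$ contribute at most $\delta\Lambda$ to the average. Letting $V\to\infty$ and then $\delta\to0$ gives $\bar\Delta^{\mathrm u}/\Lambda\to\frac12$.

### B.2 Bounded uniform source

Take support $[0,1]$. For $c\ge1$, we have $k=1$ and the gap is zero. For $c<1$, Haxholli (2026, Section 3.2) gives $k=(Vc-c^V)/(V-1)=c+O(1/V)$.

With probability $c$, the coordinate $Y_X$ exceeds $1$ and identifies $X$. Otherwise the posterior is uniform on $\{b:Y_b\ge c\}$, whose size is $K\sim1+\mathrm{Bin}(V-1,1-c)$. We have
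$$\mathbb EK\le1+V(1-c),\qquad\mathbb E[1/K]=\frac{1-c^V}{V(1-c)}.$$
Two applications of Jensen's inequality give
$$\log(V(1-c))\le\mathbb E\log K\le\log(1+V(1-c)).$$
Therefore $H(X\mid Y)=(1-c)\log(V(1-c))+O(1/V)$. Subtracting this from (3) gives the stated gap. Its average follows from $\int_0^1-x\log x\,dx=\frac14$.

### B.3 Centered negative-exponential source

Take the density $e^x\mathbf 1_{x\le0}$, for which $k=1-e^{-c}$ (Haxholli, 2026, Section 3.2). With probability $1-e^{-c}$, the coordinate $Y_X$ is positive and identifies $X$. Otherwise all coordinates are nonpositive, and every token has the same likelihood $e^{-c}\prod_be^{Y_b}$.

The statistic that records the index of the positive coordinate, or a mask if there is none, is therefore sufficient at each position. Given $X_1$, these statistics have the law of $M_t$. Hence $I(X_1;Z_t)=I(X_1;M_t)$ for every $q$. For uniform $X$ we get $H(X\mid Y)=(1-k)\Lambda$, and (3) gives the stated gap.

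## References

- A. N. Amin, N. Gruver and A. G. Wilson (2025). Why masking diffusion works: Condition on the jump schedule for improved discrete diffusion. arXiv:2506.08316.
- R. Casado Noguerales, B. Schölkopf, T. Hofmann and A. Raoufi (2026). What does a discrete diffusion model learn? One reverse process in three coordinates. arXiv:2607.05381.
- G. Chen, X. Huang, Y. Sun, S. Wang, Y. Zhang and C. Wang (2026). Latent shadows: The Gaussian-discrete duality in masked diffusion. arXiv:2602.00792.
- T. M. Cover and J. A. Thomas (2006). *Elements of Information Theory*, 2nd edition. Wiley.
- I. Gat et al. (2024). Discrete flow matching. *NeurIPS*.
- Q. Geng and P. Viswanath (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Transactions on Information Theory* 62(2).
- E. Haxholli (2026). Flow duality and source geometry for categorical generation. arXiv:2609.10863.
- J. Körner and K. Marton (1977). Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland.
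- C. Lee et al. (2026). Flow map language models: One-step language modeling via continuous denoising. arXiv:2602.16813.
- S. Liu et al. (2025). Think while you generate: Discrete diffusion with planned denoising. *ICLR*.
- P. Pynadath, J. Shi and R. Zhang (2025). CANDI: Hybrid discrete-continuous diffusion models. arXiv:2510.22510.
- S. S. Sahoo et al. (2025). The diffusion duality. arXiv:2506.10892.
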